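# On the consistency and the optimal rates of the maximum likelihood estimator under multivariate linear cluster-weighted models

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimator under Gaussian and Student's $t$ linear cluster-weighted models of known order is shown to be strongly consistent when scatter eigenvalues and degrees of freedom are only bounded from below, by a sequence that may vanish subexponentially. Under Student's $t$ models its rates of convergence are determined and proved to be locally optimal. This requires a rank condition on the slopes, which is void when the covariates have finite variance. With heavy-tailed covariates, a slope matrix can be estimated faster than the square-root rate, with an explicit exponent that also involves the tails of the other components. Certain coincidences among components, which are characterised, make the estimator slower.

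Keywords: Mixture model; Heavy tails; Local minimax rate; Singular information

## 1 Introduction

A cluster-weighted model describes the joint law of covariates and responses as a finite mixture. Each component has its own covariate distribution and its own regression, so that one fitted model serves for density estimation, clustering and regression. The approach goes back to Gershenfeld (1997). Student's $t$ versions, designed for data with outliers, are studied in Ingrassia et al. (2012), and multivariate responses in Dang et al. (2017).

Galimberti and Soffritti (2020) prove that the maximum likelihood (ML) estimator converges in probability under Gaussian and Student's $t$ linear models. They assume identifiability, a compact parameter space and degrees of freedom bounded away from two, and they give no rate. Compactness has been relaxed in related problems. García-Escudero et al. (2017) constrain eigenvalue ratios in trimmed Gaussian cluster-weighted models, and Coretto and Hennig (2025) do so in elliptical mixtures. For univariate location-scale mixtures and a sample of size $I$, Tanaka and Takemura (2006) allow scales as small as $\exp(-I^d)$, $d<1$.

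As far as rates are concerned, Gaussian cluster-weighted models are reparameterised Gaussian mixtures (Ingrassia et al., 2012). At known order these are regular, as are $t$ mixtures with fixed degrees of freedom (Ho and Nguyen, 2016a). Two known phenomena suggest that Student's $t$ cluster-weighted models may behave differently. In a single regression whose covariates have tail index $\nu<2$, M-estimators of the slopes converge at rate $I^{-1/\nu}$ (Davis and Wu, 1997). Furthermore, Gamma mixtures are singular when two components have equal rates and shapes differing by one (Ho and Nguyen, 2016b). Those authors obtain lower bounds in Wasserstein distances for this case, without matching upper bounds. The use of polynomial systems to describe singular mixtures is borrowed here from their work.

This paper keeps the order known and first proves strong consistency without compactness, moment conditions or an identifiability assumption. Its main result, Theorem 4, gives the rates under Student's $t$ models with matching lower bounds. The exact upper bounds need a generic rank condition on the slopes when some covariate distribution has infinite variance. The slope matrix of component $g$ converges at rate $I^{-1/\tau_g}$ when an explicit index $\tau_g$ is below two. This index can exceed the tail index of the covariates, because the outliers of another component may hide the high-leverage points. The whole parameter vector converges at rate $I^{-1/(2\alpha)}$, where $1\le\alpha\le 2G-1$ for a model of order $G$. Both bounds on $\alpha$ are attained.

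Section 2 defines the models. Section 3 deals with consistency and Section 4 with rates. The longer proofs are collected in the Supplementary Material, which follows the references.

## 2 Linear cluster-weighted models

Let $X\in\mathbb R^p$ contain the covariates and $Y\in\mathbb R^q$ the responses, with $p,q\ge1$. For $0<\omega<\infty$, the $l$-variate Student's $t$ density with positive definite scatter matrix $\Xi$ is

$$h_l(z;m,\Xi,\omega)=\frac{\Gamma\{(\omega+l)/2\}}{\Gamma(\omega/2)(\omega\pi)^{l/2}|\Xi|^{1/2}}\Big\{1+\frac{(z-m)'\Xi^{-1}(z-m)}{\omega}\Big\}^{-(\omega+l)/2}.$$

The value $\omega=\infty$ denotes the Gaussian density.

**Definition 1.** *A linear cluster-weighted model of order $G$ has density*

$$f_\psi=\sum_{g=1}^G\pi_gf_g,\qquad f_g(x,y)=h_p(x;\mu_g,\Sigma_g,\nu_g)\,h_q(y;\lambda_g+B_gx,\Gamma_g,\kappa_g),$$

*where $\pi_g\ge0$, $\sum_g\pi_g=1$, and $\psi$ collects all parameters. In the Student's $t$ class all $\nu_g,\kappa_g$ are finite and unknown. In the Gaussian class they are infinite and are not part of $\psi$.*

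The following condition is assumed throughout.

(C1) The observations $Z_i=(X_i,Y_i)$, $i=1,\dots,I$, are i.i.d. with density $f_0=f_{\psi_0}$ in one of the two classes. The class and $G$ are known, the true weights are positive and the true components are distinct.

The components of any $\psi$ are labelled so as to minimise $\|\psi-\psi_0\|$. The symbols $P$ and $P_I$ denote the true and the empirical mean. The notation $a\lesssim b$ means $a\le Kb$ for a constant $K$ that may depend on $\psi_0$, and $a\asymp b$ means that both inequalities hold. Finally,

$$H^2(\psi)=\int(\sqrt{f_\psi}-\sqrt{f_0})^2,\qquad \mathrm{KL}(\psi)=\int f_\psi\ln\frac{f_\psi}{f_0},\qquad \zeta_\psi=\ln\frac{f_\psi+f_0}{2f_0}.$$

The use of $\zeta_\psi$ in place of the log-likelihood ratio is a standard device (van de Geer, 1993).

**Lemma 1.** *If a sequence $\psi_n$ in the model class satisfies $H(\psi_n)\to0$, then $\psi_n\to\psi_0$.*

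In particular, $\psi_0$ is identified up to labels. The proof is in Section B.

## 3 Consistency of the ML estimator under Gaussian and Student's $t$ models

Let $0<a_I\le1$, with $a_I\to0$ and $\ln a_I=o(I)$. Let $\Psi_I$ contain the parameter values for which all degrees of freedom and all eigenvalues of the $\Sigma_g$ and $\Gamma_g$ are at least $a_I$. No other restriction is imposed. The estimator is required to fulfil the following condition.

(C2) Almost surely, for all large $I$, $\hat\psi_I\in\Psi_I$ and $P_I\ln(f_{\hat\psi_I}/f_0)\ge0$.

This holds for a maximiser of the likelihood over $\Psi_I$. It also holds for a maximiser over any of the compact spaces used by Galimberti and Soffritti (2020), so Theorem 1 contains both of their consistency results. The preliminary Lemma 2 is proved in Section C.

**Lemma 2.** *There is a constant $K$ such that, almost surely for all large $I$, every $\psi$ in the model class satisfies*

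$$P_I\ln\frac{f_\psi}{f_0}\le-\frac{H^2(\psi)}{16}+K\,\frac{\ln^2I+\ln^+\sup f_\psi}{I}.\tag{1}$$

**Theorem 1.** *Under (C1), almost surely the likelihood attains its maximum over $\Psi_I$ for all large $I$. Under (C1) and (C2), $\hat\psi_I\to\psi_0$ almost surely.*

*Proof.* Since $\Gamma(x+s)\le(x+s)^s\Gamma(x)$ for $x,s>0$, it holds that $\ln^+\sup f_\psi\lesssim1+\ln(1/a_I)=o(I)$ on $\Psi_I$. By (1), $H$ tends to zero uniformly on $\{\psi\in\Psi_I:P_I\ln(f_\psi/f_0)\ge0\}$. By Lemma 1, this set shrinks to $\psi_0$. It is therefore eventually inside a fixed compact neighbourhood of $\psi_0$ contained in $\Psi_I$, on which the likelihood is continuous. $\square$

## 4 Rates of the ML estimator under Student's $t$ models

In Definitions 2 and 3 and in condition (C3), all parameters take their true values.

**Definition 2.** *Let $b_g=\min_{h\ne g}(\nu_h+\kappa_h+q)$, with $b_1=\infty$ if $G=1$. The effective tail index of component $g$ is*

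$$\tau_g=\max(\nu_g,\;2\nu_g-b_g).$$

*The modulus $w_g(t)$, for small $t\ge0$, and the rate $\varepsilon_{g,I}$ are*

| | $\tau_g<2$ | $\tau_g=2$ | $\tau_g>2$ |
|---|---|---|---|
| $w_g(t)$ | $t^{\tau_g}$ | $t^2\ln(1/t)$ | $t^2$ |
| $\varepsilon_{g,I}$ | $I^{-1/\tau_g}$ | $(I\ln I)^{-1/2}$ | $I^{-1/2}$ |

**Definition 3.** *Two components belong to the same family if they share $\mu$, $\lambda$, $B$, $\nu\Sigma$ and $\kappa\Gamma$, and if both their $\nu$'s and their $\kappa$'s differ by even integers. Let $\nu_F,\kappa_F$ be the smallest degrees of freedom in a family $F$. The node of $g\in F$ is*

$$n_g=(i_g,j_g)=\tfrac12(\nu_g-\nu_F,\;\kappa_g-\kappa_F).$$

*Two members of a family are resonant if their nodes differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$.*

Local coordinates are needed to measure the effect of resonance. Put $A_g=\nu_g\Sigma_g$ and $C_g=\kappa_g\Gamma_g$, and mark true values by a superscript $0$. Write

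$$A_g=(1-r_g)(A_g^0)^{1/2}e^{U_g}(A_g^0)^{1/2},\qquad C_g=(1-\rho_g)(C_g^0)^{1/2}e^{V_g}(C_g^0)^{1/2},$$

$$c_g=\pi_g\frac{(1-r_g)^{\nu_g^0/2}(1-\rho_g)^{\kappa_g^0/2}}{\Gamma(\nu_g^0/2)\,\Gamma(\kappa_g^0/2)},$$

where $U_g,V_g$ are symmetric with zero trace. Let $\xi=(c_g,r_g,\rho_g)_g$, $\eta=(\mu_g,\lambda_g,\nu_g,\kappa_g,U_g,V_g)_g$ and $B=(B_g)_g$. If the sum of the weights is left free, $(\xi,\eta,B)$ are smooth coordinates near $\psi_0$. For a family $F$ and a pair of integers $n=(i,j)$, set

$$E_{F,n}(\xi)=\sum_{g\in F:\,n_g\le n}c_g\frac{r_g^{\,i-i_g}\rho_g^{\,j-j_g}}{(i-i_g)!\,(j-j_g)!}-\sum_{g\in F:\,n_g=n}c_g^0,\tag{2}$$

where pairs are ordered coordinatewise. A pair $n$ is *retained* if $n\ge n_g$ for some $g\in F$ and $i+j\le\max_{g\in F}(i_g+j_g)+2G-1$. The vector $E(\xi)$ lists the polynomials (2) for all families and all retained pairs.

**Definition 4.** *The exponent $\alpha$ is the Łojasiewicz exponent of $E$ at $\xi_0$, that is,*

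$$\min_{\|\xi-\xi_0\|=s}\|E(\xi)\|\asymp s^{\alpha}\qquad(s\downarrow0).$$

The last condition concerns the slopes.

(C3) If $\nu_g\le2$, then $\operatorname{rank}(B_g-B_h)\ge\min(2,p,q)$ for every $h\ne g$.

This condition is void in the setting of Galimberti and Soffritti (2020), and it holds for almost every $B$. If $p=1$ or $q=1$, it only asks that the slopes involved be different.

The main result rests on two theorems, proved in Sections D and E. Theorem 2 evaluates $\alpha$. Theorem 3 bounds the Hellinger distance from below and supplies an envelope function of matching size.

**Theorem 2.** *The exponent $\alpha$ is well defined and rational. Let $m$ be the size of a largest family.*

*(a) If there is no resonant pair, then $\alpha=1$. Otherwise $2\le\alpha\le2m-1$.*

*(b) If $\nu_g^0+\kappa_g^0$ is constant within each family, then $\alpha\le2$.*

*(c) If a largest family has nodes $(0,0),(1,0),\dots,(m-1,0)$, or their transposes, then $\alpha=2m-1$.*

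Define

$$\Delta_0(\psi)=\|E(\xi)\|+\|\eta-\eta_0\|+\|B-B^0\|,\qquad \Delta^2(\psi)=\Delta_0^2(\psi)+\sum_gw_g(\|B_g-B_g^0\|).$$

**Theorem 3.** *The following statements hold in a neighbourhood of $\psi_0$.*

*(a) $\Delta_0(\psi)\lesssim H(\psi)$.*

*(b) If only $\xi$ is changed, $|f_\psi/f_0-1|\lesssim\|E(\xi)\|$. If only $\eta$ is changed, $\mathrm{KL}(\psi)\lesssim\|\eta-\eta_0\|^2$. If only $B_g$ is changed, $\mathrm{KL}(\psi)\lesssim w_g(\|B_g-B_g^0\|)$.*

*(c) Under (C3), $P\sup_{\Delta(\psi)\le\delta}\zeta_\psi^2\lesssim\delta^2$ for small $\delta$.*

*(d) Under (C3), $\Delta(\psi)\lesssim H(\psi)$.*

**Theorem 4.** *Let (C1) and (C2) hold in the Student's $t$ class.*

*(a) Almost surely, $\|\hat\psi_I-\psi_0\|=O\{(I^{-1/2}\ln I)^{1/\alpha}\}$.*

*(b) If (C3) also holds, then for every $g$*

$$\|\hat B_g-B_g^0\|=O_P(\varepsilon_{g,I}),\qquad\|\hat\eta-\eta_0\|=O_P(I^{-1/2}),\qquad\|\hat\psi_I-\psi_0\|=O_P(I^{-1/(2\alpha)}).\tag{3}$$

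*These bounds remain valid when the sample is drawn from any $\psi_I$ with $\mathrm{KL}(\psi_I)=O(1/I)$ and the errors are measured from $\psi_I$.*

*(c) None of the rates in (3) can be improved, whether or not (C3) holds. Namely, there is $c>0$ with the following property for all large $I$. Any estimator of $B_g$, of a coordinate of $\eta$, or of $\psi$ has an error of at least $c$ times the corresponding rate, with probability at least $1/4$, under some $\psi$ with $\mathrm{KL}(\psi)\le1/(2I)$.*

*Proof.* (a) By Theorem 1, $\sup f_{\hat\psi_I}$ is eventually bounded, so (1) gives $H(\hat\psi_I)\lesssim I^{-1/2}\ln I$. Moreover, $\|\psi-\psi_0\|^\alpha\lesssim\Delta_0(\psi)\lesssim H(\psi)$ near $\psi_0$.

(b) Section C shows that the functions $\zeta_\psi$ form a Vapnik–Chervonenkis (VC) subgraph class, and that $P\zeta_\psi\le-H^2(\psi)/16$. For such a class, the expected supremum of the empirical process is at most a constant times the $L^2(P)$ norm of an envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus Theorem 3(c)–(d) gives

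$$P\zeta_\psi\lesssim-\Delta^2(\psi),\qquad\mathbb E\sup_{\Delta(\psi)\le\delta}\sqrt I\,|(P_I-P)\zeta_\psi|\lesssim\delta.$$

By concavity of the logarithm and (C2), eventually $P_I\zeta_{\hat\psi_I}\ge0=P_I\zeta_{\psi_0}$. Together with consistency, these are the hypotheses of Theorem 3.2.5 of the same book, which yields $\Delta(\hat\psi_I)=O_P(I^{-1/2})$. This implies (3).

If $\mathrm{KL}(\psi_I)=O(1/I)$, the law of the sample under $\psi_I$ has bounded divergence from its law under $\psi_0$, and so is contiguous to it. Also $\Delta(\psi_I)=O(I^{-1/2})$, by $H^2\le\mathrm{KL}$, Lemma 1 and Theorem 3(d). The triangle inequality gives the second claim.

(c) If $\mathrm{KL}(\psi)\le1/(2I)$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Any test between $\psi$ and $\psi_0$ then has an error probability of at least $1/4$ under one of them. It is therefore enough to find such a $\psi$ at a distance of the required order.

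For $B_g$ and $\eta$, Theorem 3(b) provides one. This also settles the case of $\psi$ when $\alpha=1$. If $\alpha>1$, take $\xi$ with $\|\xi-\xi_0\|=s$ and $\|E(\xi)\|\asymp s^\alpha$. Then $f_\psi/f_0=1+O(s^\alpha)$ uniformly, so the weights add up to $1+O(s^\alpha)$. Normalising them moves $\xi$ by $o(s)$ and gives $\mathrm{KL}\lesssim s^{2\alpha}$. Take $s$ to be a small multiple of $I^{-1/(2\alpha)}$. $\square$

**Corollary 1.** *Let (C1) hold in the Student's $t$ class, with all $\nu_g^0>2$. The Fisher information $\mathcal J$ of the free parameters is nonsingular if and only if there is no resonant pair. In that case the maximiser over $\Psi_I$ satisfies $\sqrt I(\hat\psi_I-\psi_0)\to N(0,\mathcal J^{-1})$ in law.*

*Proof.* Near $\psi_0$ the score is bounded by a multiple of $1+\|x\|+\ln(1+\|y\|)$. This function has locally bounded moments of some order above two, so the information is finite and continuous.

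By Lemma A2 and (9), a direction has zero score exactly when it changes only $\xi$ and lies in the kernel of the differential of $E$. Integration shows that such a direction preserves the sum of the weights. By Section D, the kernel is trivial exactly when there is no resonant pair. A consistent ML estimator is asymptotically normal and efficient when the log-density has a square-integrable Lipschitz constant and the information is continuous and nonsingular (van der Vaart, 1998, Lemma 7.6 and Theorem 5.39). $\square$

Two examples with $G=2$ illustrate Theorem 4.

First, let $p=q=1$, $B_1\ne B_2$ and $\nu_1=1.5$. If $\nu_2+\kappa_2\ge0.5$, the optimal rate for $B_1$ is $I^{-2/3}$. If $\nu_2=\kappa_2=0.1$, it drops to $I^{-5/9}$. With the same second component and $\nu_1=1.8$, it is only $I^{-1/2}$, although the covariate has infinite variance.

Second, let $\nu_1,\nu_2>2$, and let the components share $\mu,\lambda,B,\nu\Sigma$ and $\kappa\Gamma$. The optimal rate for $\psi$ is $I^{-1/6}$ if $(\nu_1-\nu_2,\kappa_1-\kappa_2)$ is $\pm(2,0)$ or $\pm(0,2)$. It is $I^{-1/4}$ if this difference is $\pm(2,-2)$, and $I^{-1/2}$ otherwise.

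Three questions are left open: a closed formula for $\alpha$ for arbitrary nodes, the limit laws outside Corollary 1, and the exact rates when (C3) fails. In the last case, parts (a) and (c) of Theorem 4 still determine the rate for $\psi$ up to a logarithmic factor.

# Supplementary material

## A Some results about Student's $t$ densities

For $m\in\mathbb R^l$ and a positive definite $A$, put $w=A^{-1/2}(z-m)$ and $Q=1+\|w\|^2$. An *elementary term with base* $(m,A)$ is a function $\Phi(w)Q^{-a}(\ln Q)^k$, where $\Phi$ is a homogeneous harmonic polynomial, $k\in\{0,1\}$ and $2a>\deg\Phi$. A $t$ density is an elementary term with $A=\omega\Xi$, $a=(\omega+l)/2$, $k=0$ and constant $\Phi$. The next lemma extends the identifiability of $t$ mixtures (Holzmann et al., 2006).

**Lemma A1.** *Suppose that a finite sum of elementary terms equals a linear combination of Gaussian densities, possibly zero. Then, for each base and each triple $(\deg\Phi,a,k)$, the corresponding polynomials add up to zero.*

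*Proof.* Let $S_j$ be the sum of the terms with the $j$th base. The quadratics $Q_j$ are distinct and have minimum one, so no two are proportional. The same holds for their restrictions to a generic line, which therefore have disjoint pairs of non-real roots.

Complexify the line, and cut it along disjoint rays that start at these roots and avoid the real axis. Each $S_j$ is holomorphic off its own two cuts and has polynomial growth. The assumed identity extends it holomorphically across these cuts. Hence it is a polynomial on the line. It tends to zero along the real axis, so it vanishes. By continuity, $S_j=0$ on $\mathbb R^l$.

Harmonic polynomials of different degrees are orthogonal on spheres, and the functions $Q^{-a}(\ln Q)^k$ of $Q>1$ are linearly independent. The claim follows. $\square$

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). By Lemma A1, the same is true of any collection of distinct Gaussian and $t$ densities. For $x$ outside finitely many proper affine subspaces, distinct pairs $(\lambda,B)$ give distinct values $\lambda+Bx$. Applying independence first in $y$ and then in $x$ shows that *distinct components, with degrees of freedom in $(0,\infty]$, are linearly independent*.

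Let $k_l(z;\omega)=\Gamma(\omega/2)\,h_l(z;m,A/\omega,\omega)=\Gamma(a)\pi^{-l/2}|A|^{-1/2}Q^{-a}$, where $a=(\omega+l)/2$. The binomial series for $(Q-r)^{-a}$ gives, for $|r|<1$,

$$h_l\{z;m,(1-r)A/\omega,\omega\}=\frac{(1-r)^{\omega/2}}{\Gamma(\omega/2)}\sum_{i\ge0}\frac{r^i}{i!}\,k_l(z;\omega+2i),\qquad\frac{k_l(z;\omega+2i)}{k_l(z;\omega)}\le\frac{\Gamma(a+i)}{\Gamma(a)}.\tag{4}$$

For a family $F$ and $n=(i,j)$, let

$$\varphi_{F,n}(x,y)=k_p(x;\nu_F+2i)\,k_q(y;\kappa_F+2j),$$

where the two bases are the true $(\mu,A)$ and $(\lambda+Bx,C)$ of the family. These functions are multiples of distinct component densities.

**Lemma A2.** *The retained $\varphi_{F,n}$ and the partial derivatives of $f_\psi$ at $\psi_0$ with respect to $\eta$ and $B$ are linearly independent.*

*Proof.* Replace $A$ by $A^{1/2}e^UA^{1/2}$, with $\operatorname{tr}U=0$. The derivative of $h_l$ in a direction $(\dot m,\dot U,\dot\omega)$ is

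$$h_l\Big\{\frac aQ\big(2w'A^{-1/2}\dot m+w'\dot Uw\big)+\dot\omega\big(\mathrm{const}-\tfrac12\ln Q\big)\Big\}.\tag{5}$$

This is a sum of elementary terms, since $w'\dot Uw$ is harmonic.

Suppose that a linear combination of the functions in the statement vanishes. Group the components by their value of $(\lambda,B,C,\kappa)$. Within a group the covariate densities, say $u_g$, are distinct. Apply Lemma A1 in $y$, for generic $x$, to the logarithmic terms and to the terms of degrees one and two. Within each group,

$$\sum_g\pi_g\dot\kappa_gu_g(x)=0,\qquad\sum_g\pi_g(\dot\lambda_g+\dot B_gx)u_g(x)=0,\qquad\sum_g\pi_g\dot V_gu_g(x)=0.$$

By continuity, these hold for all $x$. An affine function times $u_g$ is a sum of elementary terms, because $\nu_g+p>1$. Lemma A1 in $x$ therefore gives $\dot\kappa_g=0$, $\dot\lambda_g=0$, $\dot B_g=0$ and $\dot V_g=0$.

What remains is a combination of distinct $t$ densities in $y$, and the coefficient of each must vanish. Each coefficient is a combination of $t$ densities in $x$ and of derivatives (5) of distinct $u_g$. Lemma A1 gives $\dot\mu_g=0$, $\dot U_g=0$ and $\dot\nu_g=0$. Finally, the $\varphi_{F,n}$ are linearly independent. $\square$

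## B Proof of Lemma 1

A preliminary fact is needed. Suppose that $W_n$ has density $h_l(\cdot;m_n,\Xi_n,\omega_n)$ and converges in law to a variable with a density. Then a subsequence of $(m_n,\Xi_n,\omega_n)$ converges to some $(m,\Xi,\omega)$, with $\Xi$ positive definite and $\omega\in(0,\infty]$.

Indeed, $W_n$ and $2m_n-W_n$ have the same law, so $m_n$ is bounded and may be taken convergent. The logarithm of the absolute value of a coordinate of $W_n-m_n$ has density at most

$$\frac{2\,\Gamma\{(\omega_n+1)/2\}}{\sqrt\pi\,\Gamma(\omega_n/2)}.$$

This bound tends to zero with $\omega_n$, while the logarithms converge in law. Hence $\omega_n$ stays away from zero and may be taken convergent in $(0,\infty]$. Projection on eigenvectors then shows that the eigenvalues of $\Xi_n$ stay away from zero and infinity.

Now take a subsequence of $\psi_n$ along which the weights converge, and a component whose limiting weight is positive. Its density is eventually bounded by a multiple of $f_{\psi_n}$, and $f_{\psi_n}\to f_0$ in $L^1$. Hence, along a further subsequence, a vector $(X_n,Y_n)$ with this density converges in law to some $(X,Y)$ with a density. The preliminary fact applies to $X_n$.

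Write $Y_n=\lambda_n+B_nX_n+e_n$. The error $e_n$ is symmetric and independent of $X_n$, so $\lambda_n+B_nX_n$ is tight. If $(\lambda_n,B_n)$ were unbounded, dividing by its norm would give a nontrivial affine relation satisfied by $X$, which is impossible. Thus $(\lambda_n,B_n)$ may be taken convergent. Then $e_n$ converges in law to $Y-\lambda-BX$, which has a density, and the preliminary fact applies to $e_n$ as well.

It follows that $f_0$ is a mixture of at most $G$ limiting components. By linear independence, these are the $G$ true components with their true weights. Thus every subsequence has a further subsequence converging to $\psi_0$. $\square$

## C Proof of Lemma 2

Treat the normalising constants of the components as free parameters. The sets $\{\zeta_\psi>t\}$ and $\{\zeta_\psi<t\}$, and the subgraphs of the $\zeta_\psi$, then belong to families definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), and definable families in an o-minimal structure have finite VC dimension (Laskowski, 1992). Let $V$ be the dimension of the class $\mathcal S$ of the level sets just described.

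Each of the following three statements fails with probability $O(I^{-2})$. Hence, almost surely, all hold for large $I$.

(i) Uniformly in $S\in\mathcal S$,

$$|P_IS-PS|\lesssim(PS\,\ln I/I)^{1/2}+\ln I/I.$$

This is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1).

(ii) Every $S\in\mathcal S$ with $PS\le I^{-3}$ contains fewer than $k_0=2V+2$ observations. To see this, draw an auxiliary sample of size $I^2$, which misses any given such set with probability at least $1/2$. By Sauer's lemma and the exchangeability of the pooled sample, the probability of failure is at most $2(I^2+I+1)^V(I+1)^{-k_0}$.

(iii) $\max_i\ln\{1/f_0(Z_i)\}\lesssim\ln I$. This follows from Markov's inequality, since $\int f_0^{1-\gamma}<\infty$ for small $\gamma>0$.

Write $\zeta=\zeta_\psi$, $H=H(\psi)$ and $\bar f=(f_\psi+f_0)/2$. The map $s\mapsto\ln\{(1+s^2)/2\}$ is 1-Lipschitz, and $|\sqrt{\bar f}-\sqrt{f_0}|\ge|\sqrt{f_\psi}-\sqrt{f_0}|/4$. Therefore

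$$P\zeta^2\le H^2,\qquad P\zeta\le-\int(\sqrt{\bar f}-\sqrt{f_0})^2\le-H^2/16.\tag{6}$$

Put $T=3\ln I$. Since $Pe^\zeta=1$, it holds that $P(\zeta>T)\le I^{-3}$. By (ii) and (iii),

$$P_I\zeta-P_I\min(\zeta,T)\lesssim(\ln I+\ln^+\sup f_\psi)/I.$$

Furthermore, $\zeta\ge-\ln2$. Integrating (i) over the levels gives

$$(P_I-P)\min(\zeta,T)\lesssim\Big(\frac{\ln I}{I}\Big)^{1/2}\int_0^TP(|\zeta|>t)^{1/2}dt+\frac{\ln^2I}{I}.$$

Split the integral at $1/I$ and apply the Cauchy–Schwarz inequality with weight $t$. By (6), the integral is at most $1/I+H\{\ln(IT)\}^{1/2}$. Consequently,

$$P_I\zeta\le-\frac{H^2}{16}+K\frac{H\ln I}{\sqrt I}+K\frac{\ln^2I+\ln^+\sup f_\psi}{I}.$$

The middle term is at most $H^2/32+8K^2\ln^2I/I$. Since $\ln(f_\psi/f_0)\le2\zeta$, inequality (1) follows. $\square$

## D Proof of Theorem 2

The minimisers in Definition 4 can be selected semialgebraically, and a bounded semialgebraic function of $s$ is a convergent Puiseux series near zero (Bochnak et al., 1998). Thus the minimum either vanishes for all small $s$ or has a rational order $\alpha\ge1$. In both cases it is attained along an arc that is analytic after reparameterisation. To prove that $\alpha$ exists and is at most $\beta$, it is therefore enough to show that

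$$\beta\operatorname{ord}(\xi-\xi_0)\ge\operatorname{ord}E(\xi)\tag{7}$$

on every analytic arc starting at $\xi_0$. Here $\operatorname{ord}$ is the order of vanishing, possibly infinite.

**A counting lemma.** Let $\mathcal D$ be a finite set of integers. Each $d\in\mathcal D$ has a multiplicity $m(d)\ge1$ and a slope $\sigma_d\in(0,\infty]$. Let $m[d,k]$ be the total multiplicity in $[d,k]$. A *gap* is an integer $k>\min\mathcal D$ outside $\mathcal D$. For a gap $k$, put

$$\chi(k)=\min_{d\in\mathcal D,\,d<k}\sigma_d(k-d),$$

and call the elements attaining this minimum the *minimisers* of $k$. A gap is *balanced* if $\chi(k)<\infty$ and one of the following holds: it has two or more minimisers; or it has a single minimiser $d$, with $m(d)\ge2$ and $k-d$ odd.

**Lemma D1.** *Let $d\in\mathcal D$ and $k\ge d$. If every gap in $(d,k]$ is balanced and has no minimiser below $d$, then $k-d\le2m[d,k]-2$.*

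*Proof.* The proof is by induction on $k-d$, the case $k=d$ being trivial. Note first that, if $d$ is a minimiser of a balanced gap $k'$, every element of $\mathcal D$ in $(d,k')$ has a larger slope than $d$. Such an element is not a minimiser of any later balanced gap.

Let $k_1<\dots<k_t$ be the gaps in $(d,k]$ having $d$ as a minimiser, and put $k_0=d$ and $k_{t+1}=k+1$. Let $T_i$ be the set of integers strictly between $k_{i-1}$ and $k_i$, and let $m_i$ be its total multiplicity. By the initial remark, all minimisers of a gap in $T_i$ lie in $T_i$.

If $T_i$ is not empty, its first point therefore belongs to $\mathcal D$. The induction hypothesis then gives $k_i-k_{i-1}\le2m_i$.

If $T_i$ is empty and $i\le t$, then $d$ is the only minimiser of $k_i=k_{i-1}+1$. Hence $m(d)\ge2$ and $k_{i-1}-d$ is even.

Put $\epsilon=\min\{1,m(d)-1\}$. The two cases show, successively for $i\le t$, that $k_i-d\le2(m_1+\dots+m_i)+\epsilon$. Also $k-k_t\le2m_{t+1}$. Thus $k-d\le2\{m[d,k]-m(d)\}+\epsilon\le2m[d,k]-2$. $\square$

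**Part (a).** The variables $c_g$, $r_g$ and $\rho_g$ each enter the linear part of exactly one polynomial (2). The corresponding pairs are $n_g$, $n_g+(1,0)$ and $n_g+(0,1)$. The differential of $E$ is therefore injective exactly when these pairs are distinct within each family, that is, when there is no resonant pair. In that case $\alpha=1$. Otherwise $E=O(s^2)$ along a direction in the kernel, so that $\alpha\ge2$.

For the upper bound, fix an analytic arc, let $N=\operatorname{ord}E$, and fix a family $F$. Choose $\vartheta>0$ such that $R_g=r_g+\vartheta\rho_g$ has order $\min(\operatorname{ord}r_g,\operatorname{ord}\rho_g)$ for all $g\in F$. Only finitely many values are excluded.

Let $\mathcal D$ consist of the numbers $d_g=i_g+j_g$, with their multiplicities, and put $\sigma_d=\min\{\operatorname{ord}R_g:d_g=d\}$. For a gap $k\le\max\mathcal D+2G-1$, the binomial theorem gives

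$$\sum_{i+j=k}\vartheta^jE_{F,(i,j)}=\sum_{g:\,d_g<k}c_g\vartheta^{j_g}\frac{R_g^{\,k-d_g}}{(k-d_g)!}.$$

The left side has order at least $N$. The coefficients $c_g\vartheta^{j_g}$ are positive at the origin. Thus, if $\chi(k)$ is finite and $k$ is not balanced, the right side has order exactly $\chi(k)$. It follows that every such gap with $\chi(k)<N$ is balanced.

Suppose that $(2m-1)\sigma_{d'}<N$ for some $d'\in\mathcal D$, and put $k=d'+2m-1$. Then $\chi<N$ at all gaps in $(d',k]$. Let $d\le d'$ be the smallest element of $\mathcal D$ such that $\chi<N$ at all gaps in $(d,k]$. None of these gaps has a minimiser below $d$, since that minimiser would share the defining property of $d$. Lemma D1 gives $k-d\le2m-2$, a contradiction.

Hence all $r_g$ and $\rho_g$ have order at least $N/(2m-1)$. The same holds for $c_g-c_g^0=E_{F,n_g}+O(\|r\|+\|\rho\|)$. This proves (7) with $\beta=2m-1$.

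**Part (b).** Assume $G\ge2$, as otherwise $\alpha=1$. Each set $\mathcal D$ is now a singleton $\{d\}$, and the gap $d+2$ is not balanced. Thus $2\sigma_d\ge N$, and (7) holds with $\beta=2$.

**Part (c).** By symmetry, suppose that the nodes are $(i,0)$, and index the family by $i=0,\dots,m-1$. Keep $\rho=0$ and leave the other families unchanged. Put $k_i=2m-1-i$ and $\Lambda_i(k)=\sigma_i(k-i)$, where $\sigma_0=1$ and the other slopes are defined by $\Lambda_i(k_i)=\Lambda_{i-1}(k_i)$.

The slopes are rational and increasing, so $\Lambda_i-\Lambda_{i-1}$ has the sign of $k-k_i$. Hence, for $i\ge1$, the smallest lines at $k_i$ are exactly $\Lambda_i$ and $\Lambda_{i-1}$. For $k\ge2m-1$, all lines are at least $\Lambda_0(k)=k$.

Set $r_i=s^{\sigma_i}x_i$, with $x_0=1$, and consider the equations

$$E_{F,(i,0)}=0\quad(0\le i<m),\qquad s^{-\Lambda_i(k_i)}E_{F,(k_i,0)}=0\quad(1\le i<m).$$

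They are polynomial in the $c_i$, the $x_i$ and a fractional power of $s$. At $s=0$ they become

$$c_i=c_i^0,\qquad c_i\frac{x_i^{\,k_i-i}}{(k_i-i)!}+c_{i-1}\frac{x_{i-1}^{\,k_i-i+1}}{(k_i-i+1)!}=0.$$

As $k_i-i$ is odd, this triangular system has a real solution with all $x_i\ne0$, and its Jacobian there is nonsingular. The implicit function theorem gives a solution for small $s>0$. Along it, $E_{F,(k,0)}=0$ for $k\le2m-2$, so that $\|E\|=O(s^{2m-1})$, while $r_0=s$. Therefore $\alpha\ge2m-1$. $\square$

## E Proof of Theorem 3

Let $L(x,y)=\ln(2+\|x\|+\|y\|)$, so that $Pe^{\gamma L}<\infty$ for small $\gamma>0$. Formula (5) shows that, uniformly near $\psi_0$,

$$\|\partial_\eta\ln f_\psi\|\lesssim L.\tag{8}$$

Let $f_F=\sum_{g\in F}\pi_gf_g$. When $\eta=\eta_0$ and $B=B^0$, expansion (4) gives $f_F-f_F^0=\sum_nE_{F,n}\varphi_{F,n}$. The terms that are not retained have degree at least $2G$ in $(r,\rho)$. By the inequality in (4), their sum is $O(\|\xi-\xi_0\|^{2G})f_F^0$. Since $\alpha\le2G-1$, it follows that, uniformly in $(x,y)$,

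$$f_F-f_F^0=\sum_{n\ \mathrm{retained}}E_{F,n}\varphi_{F,n}+o(\|E\|)f_F^0,\qquad|f_F-f_F^0|\lesssim\|E\|f_F^0.\tag{9}$$

**Part (a).** Combine (9) with a first-order expansion in $(\eta,B)$. Uniformly on the unit ball, $f_\psi-f_0$ equals $o(\Delta_0)$ plus a linear combination of the functions in Lemma A2, with coefficients $(E,\eta-\eta_0,B-B^0)$. These functions are analytic, so they are also linearly independent on the ball. Hence $\Delta_0\lesssim\int|f_\psi-f_0|\le2H$.

**Bounds for a change of slope.** Fix $g$. In the rest of this section the component parameters and densities are the true ones, and the subscript $g$ is dropped from $\nu,\kappa,b,\tau,w$. Put $\langle x\rangle=1+\|x\|$ and $e=y-\lambda_g-B_gx$. Write

$$f_g=u(x)v(e)\asymp\langle x\rangle^{-\nu-p}\langle e\rangle^{-\kappa-q},\qquad f_g^D=u(x)v(e-Dx).$$

For small $t>0$, define the sets

$$\mathcal W=\{\|e\|\le\langle x\rangle\},\qquad\mathcal T=\{t\|x\|>1,\ \|e\|\le2t\|x\|\}\subset\mathcal W.$$

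On $\mathcal W$, the residual of every component is $O(\langle x\rangle)$. Hence, for $G\ge2$,

$$f_0\gtrsim\langle x\rangle^{-b-p}\quad\text{on }\mathcal W.\tag{10}$$

For $G=1$, this bound is not needed, since $\tau=\nu$.

Let $s_t=t\|x\|f_g/\langle e\rangle$ outside $\mathcal T$, and $s_t=\langle x\rangle^{-\nu-p}$ on $\mathcal T$. Outside $\mathcal T$, $\langle e-Dx\rangle\asymp\langle e\rangle$ for $\|D\|\le t$. The mean value theorem there, and the boundedness of $v$ on $\mathcal T$, give

$$\sup_{\|D\|\le t}|f_g^D-f_g|\lesssim s_t.\tag{11}$$

This remains true, uniformly, if the scales $r_g,\rho_g$ are slightly changed.

Outside $\mathcal W$ it holds that $s_t\le tf_g$. On $\mathcal W\setminus\mathcal T$ it holds that $s_t\le\min(1,t\|x\|)f_g$. By $f_0\gtrsim f_g$ and (10), the integral of $f_g^2/f_0$ over the section of $\mathcal W$ at $x$ is $O(\langle x\rangle^{-\tau-p})$. Therefore

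$$\int_{\mathcal T^c}\frac{s_t^2}{f_0}\lesssim t^2+\int\min(1,t\|x\|)^2\langle x\rangle^{-\tau-p}dx\lesssim w(t).\tag{12}$$

**Part (b).** The first claim follows from (9). The second follows from (8) and $\mathrm{KL}\le P(f_\psi/f_0-1)^2$.

For the third, let $f$ be the density obtained by adding $D$ to $B_g$, and put $t=\|D\|$. Write $\mathrm{KL}=\int f_0\,\Phi(f/f_0)$, where $\Phi(a)=a\ln a-a+1$. Since $\Phi(a)\le(a-1)^2$, the set $\mathcal T^c$ contributes $O\{w(t)\}$ by (11) and (12).

On $\mathcal T$, use $\Phi(a)\lesssim(a-1)^2(1+\ln^+a)/(1+a)$ and $f/f_0\lesssim\langle Dx\rangle^{\kappa+q}$. Here $f+f_0$ is bounded below both by a multiple of $f_g+f_g^D$ and by (10). Hence the integral of $(f-f_0)^2/(f+f_0)$ over the section of $\mathcal T$ at $x$ is $O(\langle x\rangle^{-\tau-p})$. The contribution of $\mathcal T$ is thus at most a multiple of

$$\int_{\|x\|>1/t}\langle x\rangle^{-\tau-p}\ln(2+t\|x\|)\,dx\lesssim t^\tau\lesssim w(t).$$

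**Part (c).** The function $\zeta_\psi$ is 1-Lipschitz in $\ln f_\psi$, and $|\zeta_\psi|\le\ln(1+|f_\psi-f_0|/f_0)$. Restore the true $\eta$ by (8), then the true $B$ by (11), and then the true $\xi$ by (9). This gives

$$\sup_{\Delta(\psi)\le\delta}|\zeta_\psi|\lesssim\delta L+\sum_g\ln(1+s_{g,t_g}/f_0),\qquad w_g(t_g)=\delta^2,$$

where $s_{g,t}$ is the function $s_t$ of component $g$. In view of (12), it remains to prove that

$$\int_{\mathcal T}f_0\ln^2(1+s_t/f_0)\lesssim w(t).\tag{13}$$

Suppose first that $\nu>q$. The integrand is at most $\min(s_t,s_t^2/f_0)\lesssim\langle x\rangle^{-\tau-p}$, and the section of $\mathcal T$ at $x$ has volume of order $(t\|x\|)^q$. As $\tau>q$, the integral is $O(t^\tau)$.

Suppose now that $\nu\le q$, so that $\tau=\nu$. For any small $\gamma>0$, the integrand is at most a multiple of $\sum_hf_h^{1-\gamma}s_t^\gamma$. If $(\kappa+q)(1-\gamma)>q$, the term $h=g$ integrates to $O(t^\nu)$.

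For $h\ne g$, put $J=B_h-B_g$. Split $\mathcal T$ into the shells $\mathcal T_R=\mathcal T\cap\{R<\|x\|\le2R\}$, where $R=2^j/t$ and $j\ge0$. Then

$$\int_{\mathcal T_R}f_h\lesssim t^kR^{-\nu_h},\qquad k=\begin{cases}\operatorname{rank}J,&\operatorname{rank}J<p,\\ q,&\operatorname{rank}J=p.\end{cases}\tag{14}$$

In the first case, condition on the error of component $h$. Then $Jx$ is confined to a ball of radius $O(tR)$. So $x$ lies in a set of volume $O(t^kR^p)$, on which its density is $O(R^{-\nu_h-p})$. In the second case, $\|Jx\|\gtrsim R$, so for small $t$ that error has norm of order $R$ on $\mathcal T_R$. Its density is then $O(R^{-q})$, on a section of volume $O\{(tR)^q\}$. This proves (14).

Next, $k+\nu_h>\min(\nu,2)$. This is obvious if $\nu_h>2$. Otherwise (C3) gives $k\ge\min(2,q)\ge\min(\nu,2)$. Finally, $\int_{\mathcal T_R}s_t\lesssim R^q$. By Hölder's inequality, for small $\gamma$,

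$$\int_{\mathcal T}f_h^{1-\gamma}s_t^\gamma\lesssim\sum_R(t^kR^{-\nu_h})^{1-\gamma}R^{q\gamma}\lesssim t^{(k+\nu_h)(1-\gamma)-q\gamma}\le t^{\min(\nu,2)}\lesssim w(t).$$

This establishes (13).

**Part (d).** Let $D\ne0$ be the change that $\psi$ makes in $B_g$, and put $t=\|D\|$. By part (a), it is enough to prove $w(t)\lesssim H^2(\psi)$ when $\tau\le2$. In this case $\nu\le2$. By (C3), $B_g$ differs from all other slopes, and $g$ is alone in its family.

Choose an open cone $\mathcal K\subset\mathbb R^p$ on which $\|(B_h-B_g)x\|\gtrsim\|x\|$ for all $h\ne g$. For a large constant $R_0$, let

$$\mathcal A=\{x\in\mathcal K,\ R_0\le\|x\|\le1/t,\ \|e\|\le1\}.$$

On $\mathcal A$, the residual of every other component is of exact order $\|x\|$, uniformly near $\psi_0$. Consequently $f_0\asymp\|x\|^{-p-\min(\nu,b)}$ there, and the derivatives of $\ln f_\psi$ with respect to the other slopes are bounded.

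Let $\psi^*$ be obtained from $\psi_0$ by adding $D$ to $B_g$. Move from $\psi$ to $\psi^*$ in three steps. Restore $\eta$, using (8). Restore the other slopes, using the bound just found. Restore $\xi$, using (9) for each family, after a translation of $y$ for the family $\{g\}$. It follows that $|\zeta_\psi-\zeta_{\psi^*}|\lesssim\Delta_0(\psi)L$ on $\mathcal A$. By (6) and part (a),

$$P(\zeta_{\psi^*}^2\mathbf 1_{\mathcal A})\lesssim P\zeta_\psi^2+\Delta_0^2(\psi)\lesssim H^2(\psi).\tag{15}$$

On $\mathcal A$ the ratio $f_{\psi^*}/f_0$ is bounded, so $|\zeta_{\psi^*}|\gtrsim|f_g^D-f_g|/f_0$. Moreover,

$$\int_{\|e\|\le1}\{v(e-a)-v(e)\}^2de\gtrsim\|a\|^2\qquad(\|a\|\le1).$$

For small $a$, this holds because the partial derivatives of $v$ are linearly independent. For the other values it follows by continuity and analyticity. Since $2\nu-\min(\nu,b)=\tau$ and $\mathcal K$ is open,

$$P(\zeta_{\psi^*}^2\mathbf 1_{\mathcal A})\gtrsim\int_{x\in\mathcal K,\ R_0\le\|x\|\le1/t}\|Dx\|^2\|x\|^{-\tau-p}dx\gtrsim t^2\int_{R_0}^{1/t}R^{1-\tau}dR\asymp w(t).$$

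Together with (15), this completes the proof. $\square$
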